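# Optimization Risk Lower Bounds for Kolmogorov–Arnold Networks Trained by DP-SGD: The Margin Exponent 12/5

Claude

*Autonomous unpublished manuscript*

## Abstract

The known risk bounds for two-layer Kolmogorov–Arnold Networks (KANs) trained by DP-SGD charge at least $\gamma^{-3}/(n\epsilon)$ for privacy, where $\gamma$ is the neural tangent kernel (NTK) margin. A linear classifier with the same margin pays $\gamma^{-2}/(n\epsilon)$, and one might expect a wide network to do as well. We show that it does not. For cubic splines and the sine activation, we construct a separable dataset in dimension $O(\log n)$ on which every sufficiently wide KAN has risk $\widetilde\Omega(\min\{1,\gamma^{-12/5}/(n\epsilon)\})$. This holds for every temporal correlation, clipping threshold, batch size, step size, horizon and projection radius. It also holds for tanh, provided the noise stays within the scale of the initialization. We prove a matching upper bound for full-batch training with independent noise. In general the exponent is $2+1/r$, where $r$ measures the smoothness of the tangent features, and it equals $3$ for a fixed $C^2$ activation. The cause is that privacy noise erases high-frequency features at a rate that does not decrease with width.

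## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) clips per-example gradients and adds Gaussian noise. Correlating this noise over time lets part of it cancel. Wang et al. [1] recently analyzed such a mechanism on two-layer KANs under NTK separability with margin $\gamma$. After calibration, the privacy term in their bound is $\sqrt d/(\gamma^4n\epsilon)$ for correlated noise and $\sqrt d/(\gamma^3n\epsilon)$ for independent noise.

How far can these bounds be improved? Their proof confines the width to a window, projects onto a small ball, and calibrates correlated noise conservatively. If these restrictions are lifted, the natural target is the rate $\gamma^{-2}/(n\epsilon)$ of the linearized network. We show that wide networks can close only part of this gap, and that the smoothness of the splines determines which part.

The reason can be seen from a scaling argument. Let $r$ be the $L^2$ smoothness of the tangent features, so that $r=5/2$ for cubic splines. A margin $\gamma$ can be carried entirely by frequencies $k\approx\gamma^{-1/r}$, and learning them takes training time $\gamma^{-2}$. Over training time $\tau$, privacy noise moves each pre-activation by at least $\tau/(n\epsilon)$, whatever the width. Frequency $k$ is therefore forgotten after time $n\epsilon/k$, so learning requires $n\epsilon\gtrsim\gamma^{-2-1/r}$.

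We make this argument rigorous and show that it is sharp.

- **Lower bound.** We construct one dataset that forces the exponent $2+1/r$ on all sufficiently wide networks. For periodic activations no hyperparameter is restricted, and any amplification by subsampling is allowed.
- **Matching upper bound.** Full-batch DP-GD attains this exponent at every width above $\widetilde O(\gamma^{-4})$, in fixed or logarithmic dimension.
- **The regime of [1].** Within the radius and width window of [1], constant risk persists until $n\epsilon\approx\gamma^{-3}$. The improvement requires leaving that regime.
- **Separation from the NTK.** Under privacy, an arbitrarily wide network can need polynomially more data than its own linearization.

| Setting | Exponent of $1/\gamma$ |
|---|---|
| Linearized network (upper bound) | $2$ |
| Wide KAN, splines of degree $q$, sine or tanh | $4q/(2q-1)$ |
| Wide KAN, cubic splines, sine or tanh | $12/5$ |
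| Wide KAN, a fixed $C^2$ activation | $3$ |
| Radius and width window of [1] | $3$ |

## 2 Related Work

The closest works are [1] and its full-batch predecessor [2]. Both prove upper bounds and compare them with the lower bound for general convex problems [3]. The authors of [2] note that no minimax lower bound tailored to KANs is available. The later work [4] treats non-private SGD. We know of no earlier lower bound on the risk of privately trained KANs.

**Private learning with a margin.** The rate $\gamma^{-2}/(n\epsilon)$ is known for halfspaces [5]; see [6, 7] for extensions. Song et al. [8] showed that unconstrained DP-GD on generalized linear models can ignore most of its noise. Linearization has been used to obtain upper bounds for private networks [9]. Our result limits what such transfers can achieve in the standard scaling.

**Correlated noise.** The mechanism studied here is DP-$\lambda$CGD [10]. Correlation provably helps in some convex problems [11], while independent noise minimizes the worst-case prefix-sum error in the full-batch regime [10, 12]. Our memory inequality (Lemma B.5) uses the same full-batch obstruction on every suffix of the trajectory.

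**Noisy training of wide networks.** Avidan, Li and Sompolinsky [13] derived a two-time kernel for Langevin training at infinite width by path-integral methods, and used it to describe representational drift. The kernel in our proof is the analogue of theirs. We add a finite-width bound that tolerates clipping and correlated noise, and we derive its sharp consequences for privacy.

## 3 Problem Setting

**Notation and learning problem.** A dataset $S=\{(x_i,y_i)\}_{i=1}^n$ has inputs in the unit ball of $\mathbb R^d$ and labels $\pm1$. The optimization risk is $\mathcal L_S(W)=\frac1n\sum_i\ell(y_if_W(x_i))$, with $\ell(z)=\log(1+e^{-z})$. Positive constants $c,C$ depend only on the activation and the spline basis, and may change between lines. A tilde on $O$ or $\Omega$ hides logarithmic factors.

### 3.1 Architecture: Two-layer KANs

Let $\mathbf b=(b_1,\dots,b_p)$ be the B-splines of degree $q\ge3$ for a uniform grid with at least two cells on $[-1,1]$. We use three standard properties on this interval:

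- the entries of $\mathbf b(v)$ are nonnegative and sum to one;
- $v$ is a fixed linear function of $\mathbf b(v)$;
- $\mathbf b(-v)$ is $\mathbf b(v)$ in reverse order.

Let $\sigma:\mathbb R\to[-1,1]$ have two bounded derivatives. Put $\phi=\mathbf b\circ\sigma$ and $h(x)=d^{-1/2}(\mathbf b(x_1),\dots,\mathbf b(x_d))$. The network of [1] is
$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m\big\langle\mathbf c_j,\phi(w_j\cdot h(x))\big\rangle,\qquad W=(w_j)_j\in\mathbb R^P,\quad P=mdp .$$
The vectors $W_0$ and $\mathbf c$ are independent standard Gaussians, and only $W$ is trained. The Hessian is block diagonal, and for all $W,x$,
$$\|\nabla f_W(x)\|\le C\|\mathbf c\|/\sqrt m,\qquad \|\nabla^2f_W(x)\|\le H:=C\max_j\|\mathbf c_j\|/\sqrt m.\tag{1}$$
We call $S$ *$\gamma$-separable* if some unit vector $\mathbf u$ satisfies $y_i\langle\nabla f_{W_0}(x_i),\mathbf u\rangle\ge\gamma$ for all $i$.

### 3.2 Algorithm: DP-SGD with Correlated Noise

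We study Algorithm 1 of [1]. At step $t\le T$ it draws a fresh uniform subset $\mathcal B_t$ of size $B$. It clips $\nabla\ell(y_if_{W_{t-1}}(x_i))$ to a vector $\tilde g_{t,i}$ of norm at most $C_{\rm clip}$, and sets
$$\hat v_t=\frac1B\sum_{i\in\mathcal B_t}\tilde g_{t,i}+\frac{C_{\rm clip}\kappa}{B}(Z_t-\lambda Z_{t-1}),\qquad W_t=\Pi_{\mathcal K}(W_{t-1}-\eta\hat v_t).\tag{2}$$
Here $\lambda\in[0,1)$, $Z_0=0$, and $Z_1,\dots,Z_T$ are independent standard Gaussians. The set $\mathcal K$ is the ball of radius $R_*\in(0,\infty]$ around $W_0$. Write
$$\bar\eta=\eta C_{\rm clip}\kappa/B,\qquad \varsigma=\bar\eta\sqrt{1+(1-\lambda)^2(T-1)}.$$
Without projection, $\varsigma$ is the standard deviation of the total noise added to each weight.

**Definition 3.1 (Calibration).** The multiplier $\kappa$ is *$(\epsilon,\delta)$-calibrated* if $(\hat v_t)_{t\le T}$ is $(\epsilon,\delta)$-DP when each record contributes arbitrary vectors of norm at most $C_{\rm clip}$. Neighboring datasets differ by zeroing out one record's contributions.

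This is the guarantee that privacy accountants certify. It permits exact accounting for subsampling, and calibration for replacing a record implies it.

Our only further assumption specifies the smoothness of $\phi'$. For $r\ge1$ put $K=\lfloor2r\rfloor+3$. For $\xi\in\{\pm1\}^K$ and $g\in\mathbb R^K$, define
$$y_\xi=\prod_l\xi_l,\qquad D_gF(z)=2^{-K}\sum_\xi y_\xi F(z+\xi\cdot g).$$

**Assumption 3.2 (Regularity $r$).**

(i) We have $\phi'(z)=\int e^{ikz}a(k)\,\nu(dk)$, where $\nu$ is either counting measure on $\mathbb Z\setminus\{0\}$ (the *periodic case*) or Lebesgue measure. Moreover, $\int_{|k|\ge\omega}\|a\|^2d\nu\le C(1+\omega)^{-2r}$ for all $\omega\ge0$.

(ii) For some bounded interval $I$ and all small $\vartheta>0$,
$$\int_I\mathbb E_{g\sim\mathcal N(0,I_K)}\|D_{\vartheta g}\phi'(z)\|^2\,dz\ge c\,\vartheta^{2r}/\log^4(1/\vartheta).$$

**Proposition 3.3.** *The activations $\sin$ and $\tanh$ have regularity $r=q-\frac12$. The periodic $C^2$ activation $\sigma_\star(z)=\sum_{l\ge1}l^{-2}4^{-l}\sin(2^lz)$ has regularity $r=1$.*

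All three satisfy the boundedness assumption of [1].

## 4 Optimization Risk Lower Bound for DP-SGD with Correlated Noise

### 4.1 Technical Challenges

The first difficulty is that the noise has norm of order $\sqrt m$, so we cannot linearize at initialization. Linearizing around the pure-noise trajectory also fails when the step size is very large.

Second, the clipped gradients depend on past noise. With arbitrary step sizes, this feedback need not be stable.

Third, very large noise inflates the weights, and inflated weights resolve nearby inputs more easily. A dataset whose only difficulty is fine structure may then become easy.

### 4.2 Main Theorem

**Theorem 4.1.** *Suppose Assumption 3.2 holds. Let $\gamma\le c$, $\epsilon\in(0,1]$, $n\ge C/\epsilon$, $\log n\le\gamma^{-1/(2r)}$ and $\delta\le1/(6n)$. There is a dataset $S$ of size $n$ in dimension $d\le C\log n$ with the following property.*

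*Run (2) with any $T,B,\eta,C_{\rm clip},\lambda,R_*$ and any $(\epsilon,\delta)$-calibrated $\kappa$. Let the width satisfy*
$$m\ge(n/\gamma)^5,\qquad\text{and, if }R_*<\infty,\text{ also}\quad m\ge\big((1+\bar\eta)(n+T)\big)^{13}.$$
*In the non-periodic case, assume also that $\min\{\varsigma,R_*/\sqrt{mdp}\}\le1$.*

*Then $S$ is $\gamma$-separable with probability at least $1-n^{-4}$, and with probability at least $0.99$,*
$$\frac1T\sum_{t=0}^{T-1}\mathcal L_S(W_t)\ \ge\ c\min\Big\{1,\ \frac{1}{\gamma^{2+1/r}\,n\epsilon\,\log^{2r+7}(n/\gamma)}\Big\}.$$
*The same statement holds for $\mathcal L_S(W_T)$.*

**Interpretation.** The dataset is fixed before the width, the initialization and the hyperparameters. For a periodic activation without projection, a single polynomial width threshold covers every possible tuning. The extra condition for tanh holds whenever the projection radius is at most the typical norm of $W_0$.

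**Remark 4.2 (Other mechanisms).** For periodic activations and $R_*=\infty$, the proof is unchanged if the matrix $(\lambda^{u-s})_{s\le u}$ is replaced by any invertible lower-triangular matrix with nonnegative entries. It also allows $W_t-W_0$ to be any fixed linear combination of $\hat v_1,\dots,\hat v_t$. Thus it covers nonnegative matrix mechanisms, momentum and step-size schedules.

**Remark 4.3 (Population risk).** Suppose the training set is sampled i.i.d. from the uniform distribution on $S$. The central estimate, Proposition B.4, is affine in the empirical measure. Averaging it over the sample gives the same lower bound for the population risk.

### 4.3 Proof Sketch of Theorem 4.1

Appendix B carries out the following steps.

**Step 1: Bound the signal-to-noise ratio.** After whitening, the releases are standard Gaussians plus a predictable drift. Calibration bounds the total norm $\mu$ of this drift by $6n\epsilon$.

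**Step 2: Compare with pure noise.** The releases have relative entropy at most $\mu^2/2$ from pure noise. Averages over neurons therefore behave as they would without gradients, at any step size.

**Step 3: Freeze the projection.** At large width, the projection factors are nearly deterministic.

**Step 4: Bound the response.** We telescope the conditional expectation of the output given the releases so far. Each gradient acts through a two-time kernel, with a bounded coefficient that we never need to track.

**Step 5: Bound the memory of each frequency.** Frequency $k$ receives total weight $O(\mu/|k|)$. We apply this to a dataset with two parts. A small cube labeled by parity cannot be fitted when the noise is moderate, and a cloud of isolated points cannot be fitted when it is large.

**Step 6: Verify the margin and conclude.** A cube of side $\vartheta$ in feature space has margin about $\vartheta^r$. Its mass can be as large as about $1/(n\epsilon\vartheta^{2r+1})$ before it is learned.

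## 5 Applications

### 5.1 A Matching Upper Bound

**Theorem 5.1.** *Suppose Assumption 3.2(i) holds. Let $\gamma,\epsilon\in(0,1)$, $\delta\in(0,\frac12]$, $M=\lfloor r/2\rfloor$ and $L=\log(en/\delta)$. Run (2) with*
$$\lambda=0,\quad B=T=n,\quad R_*=\infty,\quad \kappa=\sqrt{2n\log(1.25/\delta)}/\epsilon,$$
*with $C_{\rm clip}$ a suitable constant $G$, and with $\eta$ chosen so that $\varsigma=c\gamma^{1/r}$. Then $\kappa$ is $(\epsilon,\delta)$-calibrated.*

*Let $m\ge Cd^{2M}L^{6M+4}\gamma^{-4}\log(m/\delta)$ and fix any $S$. With probability at least $1-\delta$, if $S$ is $\gamma$-separable then*
$$\frac1T\sum_{t=0}^{T-1}\mathcal L_S(W_t)\le\frac{Cd^ML^{3M+5/2}}{\gamma^{2+1/r}\,n\epsilon}.$$

This run has $\varsigma\le1$, so it is among those allowed in Theorem 4.1. For $d=O(\log n)$ and inverse-polynomial $\delta$, the two bounds match up to logarithmic factors. In particular, temporal correlation cannot improve the worst-case exponent for wide networks, even with exact accounting. For $\sigma_\star$, the exponent $3$ obtained in [1] remains optimal however wide the network is made.

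The proof needs a separator that survives the noise. Smoothing at scale $\varsigma$ changes the tangent features by order $\varsigma^2$, which exceeds $\gamma$ when $r>2$. We cancel this change by multiplying each neuron's part of the separator by a polynomial of that neuron's entire noise path. One polynomial works at all times and has norm polylogarithmic in $T$.

### 5.2 Comparison with Standard Regimes

**The linearized network.** Replace $f_W$ by $f_{W_0}+\langle\nabla f_{W_0},W-W_0\rangle$. The same algorithm with constant $\varsigma$ then has risk $\widetilde O(\gamma^{-2}/(n\epsilon))$, as in the linear theory (see Appendix C). Take cubic splines, $\sigma=\sin$, $\epsilon=\frac12$, $n\approx\gamma^{-11/5}$ and $\delta=1/(6n)$. On the dataset of Theorem 4.1, the risk of the linearized model tends to zero with $\gamma$. The risk of the wide network stays above a constant for every tuning.

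**The localized regime.** The analysis in [1] takes $m\gtrsim R_*^4\log m$ and $m\ge\widetilde\Omega(\gamma^{-4})$. Its upper limit on $m$ then forces $\varsigma^2=\widetilde O(1/(\gamma^2dm))=\widetilde O(\gamma^2)$. By the next result, $n\epsilon=\widetilde\Omega(\gamma^{-3})$ is necessary for small risk in that regime.

**Proposition 5.2.** *Suppose Assumption 3.2 holds. Let $\gamma\le c$, $1/n\le\epsilon\le1$, $\delta\le1/(6n)$, and let $2^K$ divide $n$. There is a dataset of size $n$ in $\mathbb R^K$ with the following property. Suppose $\kappa$ is $(\epsilon,\delta)$-calibrated, $m\ge2$, and*
$$m\ge\gamma^{-4}\log m,\qquad m\gtrsim R_*^4\log m,\qquad \varsigma\big(n\epsilon\gamma^2\log^4(1/\gamma)+\sqrt{\log2T}\big)\le1 .$$
*Then, with probability at least $0.99$, the dataset is $\gamma$-separable and $\min_{t\le T}\mathcal L_S(W_t)\ge c$. Here $c$ may also depend on the constant implied by $\gtrsim$.*

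## 6 Discussion and Limitations

**On width and laziness.** Without noise, increasing the width shrinks the movement of each neuron, which produces lazy training [14, 15]. Privacy noise has a fixed size per coordinate, so this effect disappears. Freezing the tangent features restores the linear rate.

**Limitations.** Our lower bounds concern the logistic risk of the iterates of (2), which is the quantity studied in [1]. They do not bound classification error or apply to arbitrary private learners. They leave open networks of moderate width trained outside the localized regime, and tanh networks whose noise overwhelms the initialization. We have not optimized the width thresholds or the factor $d^M$.

## 7 Conclusion

For wide KANs in logarithmic dimension, under the conditions of Theorem 4.1, the optimal privacy cost of DP-SGD is $\gamma^{-2-1/r}/(n\epsilon)$ up to logarithmic factors. With cubic splines and sine or tanh, the known exponent $3$ can be lowered to $12/5$ and no further.

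# Appendix

## A Useful Lemmas

We use two facts about a centered Gaussian variable. If its variance lies in $[1/p,2]$, its density is bounded above, and bounded below on any fixed bounded interval. If its variance is at least $1/p$, its density modulo $2\pi$ is bounded above and below, because further convolution preserves such bounds.

**Lemma A.1 (Feature geometry).** *For $h,h'$ in the convex hull of the vectors $h(x)$ and real $k,k'$,*
$$p^{-1/2}\le\|h\|\le1,\qquad\|kh-k'h'\|^2\ge(k-k')^2/p .$$
*For inputs $x,x'$,*
$$c\|x-x'\|/\sqrt d\le\operatorname{dist}(h(x),\mathbb Rh(x'))\le\|h(x)-h(x')\|\le C\|x-x'\|/\sqrt d .$$

*Proof.* The partition of unity gives $\|h\|\le1$. It also shows that $h$ has inner product $p^{-1/2}$ with the normalized all-ones vector, which proves the other two claims in the first display.

The map $\mathbf b$ is Lipschitz and has a linear left inverse, so $\|h(x)-h(x')\|\asymp\|x-x'\|/\sqrt d$. Finally, for every real $k$,
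$$\|h-h'\|\le\|h-kh'\|+|1-k|\le(1+\sqrt p)\|h-kh'\|.\qquad\square$$

**Lemma A.2 (Spectral sums).** *Let $\varpi$ be either $\|a\|^2d\nu$ or the $k$-marginal of*
$$\|a(k)\|\,\|a(k')\|\,e^{-(k-k')^2/(4p)}\,\nu(dk)\nu(dk').\tag{3}$$
*Then $\varpi$ is finite. For fixed $N>2r$ and all $z>0$, we have $\int\min\{1,z|k|\}^Nd\varpi\le Cz^{2r}$. Also, $a\in L^1(\nu)$.*

*Proof.* Both measures satisfy $\varpi(|k|\ge\omega)\le C(1+\omega)^{-2r}$. To see this for (3), bound the product by $\|a(k)\|^2+\|a(k')\|^2$. Assumption 3.2(i) handles the first term, and the part of the second with $|k'|\ge\omega/2$. On the remaining part $|k-k'|\ge\omega/2$, which contributes at most $Ce^{-c\omega^2}$.

The integral in the statement equals $\int_0^1Ny^{N-1}\varpi(|k|\ge y/z)\,dy\le Cz^{2r}$. Integrability of $a$ follows from Cauchy–Schwarz on dyadic blocks, since $r>\frac12$. $\square$

**Proof of Proposition 3.3.** Let $\sigma$ be $\sin$ or $\tanh$. Then $\phi$ is $C^{q-1}$ and piecewise smooth. The derivative $\phi^{(q)}$ has bounded variation on the circle or the line, respectively, and in the second case all derivatives decay exponentially. Integration by parts gives $\|a(k)\|\le C(1+|k|)^{-q}$, which proves (i).

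Choose $z_0$ such that $\sigma(z_0)$ is an interior knot and $\sigma'(z_0)>0$. For some vector $\mathbf j\ne0$,
$$\phi'(z_0+y)=(\text{polynomial of degree}<q)+\mathbf j\,y_+^{q-1}+O(|y|^q).$$
This holds for all real $y$, since $\phi'$ is bounded. The operator $D_g$ annihilates polynomials of degree less than $K$. With $F(y)=y_+^{q-1}$, we obtain
$$D_{\vartheta g}\phi'(z_0+\vartheta y)=\vartheta^{q-1}\big[\mathbf j\,D_gF(y)+O\big(\vartheta(|y|+\|g\|_1)^q\big)\big].$$
If all $g_l>0$, $\|g\|_1<1$ and $y$ is slightly above $-\|g\|_1$, exactly one term of $D_gF(y)$ is nonzero. Hence $\int_{-1}^1\mathbb E|D_gF(y)|^2dy>0$. Integrating over $|z-z_0|\le\vartheta$ gives the lower bound $c\vartheta^{2q-1}$, which proves (ii).

For $\sigma_\star$, boundedness of $\phi''$ and Parseval's identity give $\sum_kk^2\|a(k)\|^2<\infty$, which proves (i). Since $\sigma_\star$ is a linear function of $\phi$, we have $\|a(2^l)\|\ge cl^{-2}2^{-l}$. Parseval's identity also gives
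$$\int_0^{2\pi}\mathbb E\|D_{\vartheta g}\phi'\|^2dz=2\pi\sum_k\|a(k)\|^2\big(\mathbb E\sin^2(k\vartheta g_1)\big)^K .$$
A term with $k=2^l\in[1/\vartheta,2/\vartheta]$ proves (ii). $\square$

## B Proofs for the Lower Bound

### Step 1: Bound the signal-to-noise ratio

Define the whitened releases
$$\widetilde Z_u=\frac B{C_{\rm clip}\kappa}\sum_{s\le u}\lambda^{u-s}\hat v_s=Z_u+\Delta_u,\qquad \Delta_u=\frac1\kappa\sum_{s\le u}\lambda^{u-s}\sum_{i\in\mathcal B_s}\frac{\tilde g_{s,i}}{C_{\rm clip}}.\tag{4}$$
Then $\|\Delta_u\|\le\mu_u:=\frac B\kappa\sum_{s=1}^u\lambda^{u-s}$. Put $\mu^2=\sum_{u\le T}\mu_u^2$.

**Lemma B.1.** *If $1/n\le\epsilon\le1$, $\delta\le1/(6n)$ and $\kappa$ is calibrated, then $\mu\le6n\epsilon$.*

*Proof.* Let one record always contribute $C_{\rm clip}e$ for a unit vector $e$, and let all other records contribute zero. Compare this input with the all-zero input. We must have $\kappa>0$, since otherwise the first release reveals the record with probability $B/n>\delta$.

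Consider the statistic $\sum_u(\mu_u/\mu)\langle\widetilde Z_u,e\rangle$. It is distributed as $g+Y$ on the first input and as $g$ on the second. Here $g\sim\mathcal N(0,1)$ is independent of $Y$, $0\le Y\le\mu$, and $\mathbb EY=\mu/n$.

Let $F(y)=\min\{y_+,\mu+1\}$. This function is nondecreasing, and $F(g+Y)-F(g)=Y$ when $0\le g\le1$, an event of probability above $\frac13$. Integrating the DP inequality over the level sets of $F$ gives
$$\frac\mu{3n}\le\mathbb EF(g+Y)-\mathbb EF(g)\le\frac{e^\epsilon-1}{\sqrt{2\pi}}+\delta(\mu+1)\le0.7\epsilon+\frac{\mu+1}{6n}.$$
Thus $\mu\le4.2n\epsilon+1\le6n\epsilon$. $\square$

### Step 2: Compare with pure noise

For the rest of this appendix, assume the parameter conditions of Theorem 4.1. Until the end of Step 4 the dataset is arbitrary, and we condition on the mini-batches. Let $\mathbb E^0$ denote expectation when $(\mathbf c,W_0,\widetilde Z_1,\dots,\widetilde Z_T)$ is standard Gaussian. A subscript $j$ selects the block of neuron $j$.

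**Lemma B.2.** *Let $X_j=X(\mathbf c_j,w_{0,j},\widetilde Z_{1,j},\dots,\widetilde Z_{T,j})$ for a fixed function $X$, and suppose $|X_j|\le\Gamma\|\mathbf c_j\|^2$. Under the law of the algorithm,*
$$\mathbb E\Big(\frac1m\sum_jX_j-\mathbb E^0X_1\Big)^2\le\frac{C\Gamma^2(1+\mu^2)}m\le\frac{C\Gamma^2}{n^2}.$$

*Proof.* Given the initialization and the earlier releases, $\widetilde Z_u\sim\mathcal N(\Delta_u,I)$. By the chain rule, the relative entropy of the true law from the Gaussian law, conditional on $\mathbf c$, is at most $\mu^2/2$.

Put $Y=\frac1m\sum_j(X_j-\mathbb E^0[X_j\mid\mathbf c_j])$ and $v=\Gamma^2m^{-2}\sum_j\|\mathbf c_j\|^4$. By Hoeffding's lemma, $Y$ is conditionally sub-Gaussian with variance proxy $v$ under the Gaussian law. Hence $\mathbb E^0[e^{Y^2/(4v)}\mid\mathbf c]\le\sqrt2$. The Donsker–Varadhan inequality $\mathbb EF\le\mathrm{KL}+\log\mathbb E^0e^F$ yields
$$\mathbb E[Y^2\mid\mathbf c]\le4v\big(\mu^2/2+\log\sqrt2\big).$$
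Now average over $\mathbf c$. The remaining term $\frac1m\sum_j\mathbb E^0[X_j\mid\mathbf c_j]$ is an i.i.d. average with mean $\mathbb E^0X_1$ and variance at most $C\Gamma^2/m$. $\square$

### Step 3: Freeze the projection

Let $e_1,\dots,e_T$ be the standard basis of $\mathbb R^T$, and let $e_0=0$. Let $\Pi$ be the projection onto the centered ball of radius $R_*/\sqrt P$ in $\mathbb R^T$. Define
$$\beta_0=0,\qquad\beta_t=\Pi\big(\beta_{t-1}-\bar\eta(e_t-\lambda e_{t-1})\big),\qquad\overline W_t=W_0+\sum_{u\le t}\beta_{t,u}\widetilde Z_u .$$
The vectors $\beta_t$ are deterministic, and $\beta_{t,u}=0$ for $u>t$. In the non-periodic case, the hypothesis of the theorem gives $\|\beta_t\|\le1$.

**Lemma B.3.** *For all $t$ and $x$,*
$$\mathbb E|f_{W_t}(x)-f_{\overline W_t}(x)|\le C,\qquad\mathbb E\|\nabla f_{W_t}(x)-\nabla f_{\overline W_t}(x)\|^2\le C/n^2 .$$

*Proof.* If $R_*=\infty$, then $W_t=\overline W_t$. Otherwise put $J=(1+\bar\eta)(n+T)$. Write $X=O_*(z)$ if every fixed moment of $|X|/z$ is bounded by a constant.

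Let $\mathbf Z$ and $\widetilde{\mathbf Z}$ be the $P\times T$ matrices with columns $Z_u$ and $\widetilde Z_u$. All singular values of $\mathbf Z$ lie within $\sqrt T+z$ of $\sqrt P$ with probability at least $1-2e^{-z^2/2}$ [16]. Since $\|\widetilde{\mathbf Z}-\mathbf Z\|\le\mu$,
$$\mathcal E:=\sup_{\|y\|=1}\big|\|\widetilde{\mathbf Z}y\|/\sqrt P-1\big|=O_*\big((n+T)/\sqrt P\big).$$

The true iterate is $W_t=W_0+\widetilde{\mathbf Z}\beta_t'$, where
$$\beta'_t=\min\{1,R_*/\|\widetilde{\mathbf Z}y\|\}\,y,\qquad y=\beta'_{t-1}-\bar\eta(e_t-\lambda e_{t-1}).$$
For $z,z'>0$ we have $|\min\{1,z/z'\}-\min\{1,z\}|\le|z'-1|$. Hence $\|\beta_t'-\Pi y\|\le\mathcal E\|y\|\le2\bar\eta T\mathcal E$. Nonexpansiveness of $\Pi$ now gives
$$\|\beta'_t-\beta_t\|\le2\bar\eta T^2\mathcal E=O_*(J^3/\sqrt P).$$

It follows that $W_t$ and $\overline W_t$ are both within $O_*(J^3)$ of $W_t^\circ=W_0+\mathbf Z\beta_t$. Since $H=O_*(\sqrt{\log m/m})$, the gradients differ by $O_*(J^3\sqrt{\log m/m})$. Taylor expansion at $W_t^\circ$ gives
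$$f_{W_t}(x)-f_{\overline W_t}(x)=\big\langle\widetilde{\mathbf Z}^\top\nabla f_{W^\circ_t}(x),\beta_t'-\beta_t\big\rangle+O_*\big(J^6\sqrt{\log m/m}\big).$$
Given $(W_0,\mathbf Z)$, the variable $\langle Z_u,\nabla f_{W_t^\circ}(x)\rangle$ is a centered Gaussian in $\mathbf c$, with variance at most $\frac Cm\sum_j(Z_{u,j}\cdot h(x))^2$. So $\|\widetilde{\mathbf Z}^\top\nabla f_{W_t^\circ}(x)\|=O_*(\sqrt T+\mu)$. Both claims follow from $m\ge J^{13}$. $\square$

### Step 4: Bound the response

Define the two-time kernel
$$\Theta_{t,s}(x,x')=\mathbb E^0\big\langle\nabla f_{\overline W_t}(x),\nabla f_{\overline W_s}(x')\big\rangle .$$
On the diagonal it equals $\|h(x)\|^2\,\mathbb E\|\phi'(z)\|^2$, where $z$ is centered Gaussian with variance $(1+\|\beta_s\|^2)\|h(x)\|^2$. The density bounds in Appendix A give a constant $c_0>0$ with
$$\Theta_{s,s}(x,x)\ge9c_0^2.\tag{5}$$

Fix $t$ and put
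$$\tau_s=\sum_{u=s}^t\beta_{t,u}^2,\qquad\tau_{t+1}=0,\qquad A_s=\frac B\kappa\sum_{u=s}^t|\beta_{t,u}|\lambda^{u-s}.$$
Thus $\tau_s$ is the variance of the noise arriving from step $s$ onward, and $A_s$ bounds the weight of the gradient at step $s$.

**Proposition B.4.** *Let $\Lambda$ be a fixed linear combination of point evaluations whose coefficients have absolute sum at most one. Averaging over all randomness, including the mini-batches,*
$$\mathbb E|\Lambda f_{W_t}|\le C+\frac Cn\sum_{i=1}^n\sum_{s=1}^tA_s\,\big|\Lambda\Theta_{t,s-1}(\cdot,x_i)\big| .$$

*Proof.* By Lemma B.3 it suffices to bound $\Lambda f_{\overline W_t}$. Let $\Psi_\tau(W)=\mathbb E_Z\Lambda f_{W+\sqrt\tau Z}$ for a standard Gaussian $Z$. At input $x$, this replaces $\phi$ by its Gaussian smoothing $\phi_v$ of variance $v=\tau\|h(x)\|^2$. With $\Gamma(\tau)=e^{-\tau/(2p)}$ and $\tau\le\tau_1$,
$$\|\phi_v\|_\infty\le1,\qquad\|\phi_v'\|_\infty\le C\Gamma(\tau),\qquad\|\phi_v''\|_\infty\le C/v.\tag{6}$$
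The middle bound uses $|k|\ge1$ in the periodic case and $\tau\le1$ otherwise. The last follows by differentiating the Gaussian density.

Put $U_u=W_0+\sum_{s\le u}\beta_{t,s}\widetilde Z_s$. Then
$$\Lambda f_{\overline W_t}=\Psi_{\tau_1}(W_0)+\sum_{u\le t}(\mathsf M_u+\mathsf D_u),$$
where
$$\begin{aligned}\mathsf M_u&=\Psi_{\tau_{u+1}}(U_u)-\Psi_{\tau_u}(U_{u-1}+\beta_{t,u}\Delta_u),\\ \mathsf D_u&=\Psi_{\tau_u}(U_{u-1}+\beta_{t,u}\Delta_u)-\Psi_{\tau_u}(U_{u-1}).\end{aligned}$$
Averaging over $\mathbf c$ gives $\mathbb E\Psi_{\tau_1}(W_0)^2\le1$.

*(i) The martingale terms.* The $\mathsf M_u$ are martingale differences. Given the past, each is a sum of independent contributions of the neurons, and
$$\mathbb E\mathsf M_u^2\le C\min\{\beta_{t,u}^2,1\}\,\Gamma(\tau_{u+1})^2\le C\int_{\tau_{u+1}}^{\tau_u}e^{-\tau/p}d\tau .$$
The factor $\beta_{t,u}^2$ comes from (6) and the Gaussian Poincaré inequality. The alternative factor $1$ is needed only in the periodic case, where (6) also bounds the oscillation of $\phi_v$. Hence $\mathbb E(\sum_u\mathsf M_u)^2\le C$.

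*(ii) The Taylor remainders.* By (6), $\|\nabla^2\Psi_\tau\|\le CH/\tau$. Since $\beta_{t,u}^2\le\tau_u$,
$$\big|\mathsf D_u-\beta_{t,u}\langle\nabla\Psi_{\tau_u}(U_{u-1}),\Delta_u\rangle\big|\le CH\mu_u^2 .$$
These errors have total expectation at most $C\mu^2\sqrt{\log m/m}\le C$.

*(iii) The clipped gradients.* By (5), Lemmas B.2–B.3 and Chebyshev's inequality, the event $\|\nabla f_{W_{s-1}}(x_i)\|<c_0$ has probability at most $C/n^2$. The vector $\tilde g_{s,i}/C_{\rm clip}$ is a multiple of $\nabla f_{W_{s-1}}(x_i)$ with norm at most one. Let $\zeta$ be that multiple outside this event, and zero on it. Lemma B.3 gives
$$\tilde g_{s,i}/C_{\rm clip}=\zeta\,\nabla f_{\overline W_{s-1}}(x_i)+\mathbf r,\qquad|\zeta|\le1/c_0,\qquad\mathbb E\|\mathbf r\|^2\le C/n^2 .$$

For $s\le u$, the inner product $\langle\nabla\Psi_{\tau_u}(U_{u-1}),\nabla f_{\overline W_{s-1}}(x_i)\rangle$ is an average over neurons of terms bounded by $C\Gamma(\tau_u)\|\mathbf c_j\|^2$. Under $\mathbb E^0$, its first factor is the conditional expectation of $\Lambda\nabla f_{\overline W_t}$ given the past at time $u-1$. Its second factor is determined by that past. Its mean under $\mathbb E^0$ is therefore $\Lambda\Theta_{t,s-1}(\cdot,x_i)$.

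Apply Lemma B.2 to this average and Cauchy–Schwarz to the term containing $\mathbf r$. We obtain
$$\mathbb E\big|\langle\nabla\Psi_{\tau_u}(U_{u-1}),\tilde g_{s,i}/C_{\rm clip}\rangle\big|\le C\big|\Lambda\Theta_{t,s-1}(\cdot,x_i)\big|+C\Gamma(\tau_u)/n .$$

*(iv) Summation.* The right side does not depend on the batches. Insert (4) and average over them, using $\mathbb P(i\in\mathcal B_s)=B/n$. The kernel terms give the sum in the statement. The other terms total at most
$$\frac Cn\sum_u|\beta_{t,u}|\mu_u\Gamma(\tau_u)\le\frac{C\mu}n\Big(\sum_u\beta_{t,u}^2e^{-\tau_u/p}\Big)^{1/2}\le\frac{C\mu}n\Big(\int_0^\infty e^{-\tau/p}d\tau\Big)^{1/2}\le C.\qquad\square$$

### Step 5: Bound the memory of each frequency

**Lemma B.5.** *For every $k\ne0$, $\ \sum_{s\le t}A_se^{-k^2\tau_s/(4p)}\le C\mu/|k|$.*

*Proof.* Let $\Sigma_s=\sum_{s'=s}^tA_{s'}$. By Cauchy–Schwarz,
$$\Sigma_s\le\sum_{u\ge s}|\beta_{t,u}|\mu_u\le\mu\sqrt{\tau_s}.$$
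The sum in the statement is therefore at most
$$\sum_s(\Sigma_s-\Sigma_{s+1})e^{-k^2\Sigma_s^2/(4p\mu^2)}\le\int_0^\infty e^{-k^2z^2/(4p\mu^2)}dz=\frac{\sqrt{\pi p}\,\mu}{|k|}.\qquad\square$$

**The dataset.** For a large constant $C_1$, set
$$\vartheta=C_1\big(\gamma\log^2(1/\gamma)\big)^{1/r},\qquad n_0=\Big\lfloor2^{-K}\min\Big\{\frac n2,\frac1{\epsilon(\vartheta\log n)^{2r+1}}\Big\}\Big\rfloor,\qquad\alpha=\frac{2^Kn_0}n .$$
The hypotheses make $\vartheta\log n$ small, so $n_0\ge1$. Take $d=K+\lceil C\log n\rceil$. By continuity and Lemma A.1, some $\theta\in(0,K^{-1/2}]$ satisfies $\|\mathbf b(\theta)-\mathbf b(-\theta)\|=2\vartheta\sqrt d$. The dataset has two parts.

- The *cube* contains $n_0$ copies of $x_\xi=(\theta\xi,0)$, labeled $y_\xi$, for each $\xi\in\{\pm1\}^K$.
- The *cloud* contains the remaining $(1-\alpha)n\ge n/2$ points, all labeled $+1$. They are unit vectors supported on the last $d-K$ coordinates, at pairwise distance at least one. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

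Let $\Lambda_\square F=2^{-K}\sum_\xi y_\xi F(x_\xi)$. Since $\|\mathbf b(\theta)\|=\|\mathbf b(-\theta)\|$,
$$h(x_\xi)=\bar h+\vartheta\sum_l\xi_l\mathbf o_l,\tag{7}$$
where the $\mathbf o_l$ are orthonormal and orthogonal to $\bar h$.

Changing the sign of one input coordinate acts on $h$ by an orthogonal map. Doing this to both arguments leaves $\Theta_{t,s}$ unchanged. Consequently,
$$\Lambda_\square\Theta_{t,s}(\cdot,x)=0\ \text{ on the cloud},\qquad\Lambda_\square\Theta_{0,0}(\cdot,x_\xi)=y_\xi\rho^2,\tag{8}$$
where $\rho^2=\mathbb E\|\Lambda_\square\nabla f_{W_0}\|^2$.

**Lemma B.6.** *Put $\tilde\beta_t=(1,\beta_t)$. For every input $x'$,*
$$\sum_sA_s\big|\Lambda_\square\Theta_{t,s-1}(\cdot,x')\big|\le C\mu\big(\vartheta\|\tilde\beta_t\|\big)^{2r+1}.\tag{9}$$
*In the periodic case, for all inputs $x,x'$,*
$$\sum_sA_s\big|\Theta_{t,s-1}(x,x')\big|\le C\mu\exp\big(-c\|\tilde\beta_t\|^2\|x-x'\|^2/d\big).\tag{10}$$
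*Moreover, $\rho^2\le C\vartheta^{2r}$.*

*Proof.* Write $h=h(x)$, $h'=h(x')$ and $\Xi=k\,\tilde\beta_t\otimes h-k'\,\tilde\beta_{s-1}\otimes h'$. The Gaussian characteristic function gives
$$\Theta_{t,s-1}(x,x')=\iint a(k)^\top\overline{a(k')}\ (h\cdot h')\,e^{-\|\Xi\|^2/2}\,\nu(dk)\nu(dk').$$
Apply Lemma A.1 to the initialization block of $\Xi$ and to the blocks $u\ge s$, where $\beta_{s-1,u}=0$. This yields
$$\|\Xi\|^2\ge\big((k-k')^2+k^2\tau_s\big)/p,\tag{11}$$
and the bound remains valid for $h$ in the convex hull of the cube.

Let $F(h)=(h\cdot h')e^{-\|\Xi\|^2/2}$. By (7), $\Lambda_\square F$ is $\vartheta^K$ times the average of $\partial_{\mathbf o_1}\cdots\partial_{\mathbf o_K}F$ over that convex hull. At most one derivative falls on the linear factor. Each other derivative contributes a factor $|k|\|\tilde\beta_t\|$, and the derivatives of $e^{-\|\Xi\|^2/2}$ of order at most $K$ along unit vectors are bounded by $Ce^{-\|\Xi\|^2/4}$.

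Combine this with the trivial bound $|\Lambda_\square F|\le\sup|F|$ and with (11). With $\varpi$ the marginal of (3),
$$\big|\Lambda_\square\Theta_{t,s-1}(\cdot,x')\big|\le C\int\min\{1,\vartheta\|\tilde\beta_t\||k|\}^{K-1}e^{-k^2\tau_s/(4p)}\,\varpi(dk).$$
Taking $t=0$ and $s=1$, Lemma A.2 and (8) give $\rho^2\le C\vartheta^{2r}$. For (9), sum over $s$ using Lemma B.5 and note that $\min\{1,z|k|\}/|k|\le z$. Then apply Lemma A.2 with $N=K-2>2r$.

For (10), consider every block of $\Xi$ and use $|k|\ge1$:
$$\|\Xi\|^2\ge k^2\|\tilde\beta_t\|^2\operatorname{dist}(h,\mathbb Rh')^2\ge c\|\tilde\beta_t\|^2\|x-x'\|^2/d .$$
Average this bound with (11), and apply Lemma B.5 and the finiteness of $\varpi$. $\square$

### Step 6: Verify the margin and conclude

**Proof of Theorem 4.1.**

*(i) Separability.* Project each neuron's gradient onto the normalized all-ones vector. By (7),
$$\rho^2\ge p^{-1}\,\mathbb E\|D_{\vartheta g}\phi'(z)\|^2,$$
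where $z=w\cdot\bar h$ and $g_l=w\cdot\mathbf o_l$ are independent for a standard Gaussian $w$. The density of $z$ is bounded below on $I$. Assumption 3.2(ii) and $\vartheta\ge\gamma$ give $\rho\ge cC_1^r\gamma$, with $c$ independent of $C_1$.

Each product $\langle\nabla f_{W_0}(x),\nabla f_{W_0}(x')\rangle$ has variance at most $C/m$. Consider the pairs with $x$ in the cube or $x=0$, and $x'$ an input of $S$ or $x'=0$. By Chebyshev's inequality, all these products are within $\gamma^2$ of their means, except with probability $Cn/(m\gamma^4)\le n^{-4}$.

For $x$ in the cloud, (5) and the Lipschitz continuity of $\phi'$ give
$$\Theta_{0,0}(0,x)\ge9c_0^2-C\|h(x)-h(0)\|\ge9c_0^2-C/\sqrt d\ge8c_0^2,$$
because $n$, and hence $d$, is large. Define
$$\mathbf v=\nabla f_{W_0}(0)+C_2\,\rho^{-2}\Lambda_\square\nabla f_{W_0}.$$
On the concentration event, (8) shows that $y_i\langle\mathbf v,\nabla f_{W_0}(x_i)\rangle$ is at least

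- $8c_0^2-\gamma^2-C_2\gamma^2/\rho^2$ on the cloud;
- $C_2(1-\gamma^2/\rho^2)-C$ on the cube.

Choose $C_2$ large and then $C_1$ large. For small $\gamma$, both quantities are at least $c_0^2$. Also $\|\mathbf v\|\le C/\rho$, with $C$ independent of $C_1$. The margin is therefore at least $c\rho\ge\gamma$.

*(ii) The risk.* For each $t$ we choose a deterministic functional $\Lambda_t$. Let $C_3$ be a large constant.

If $\|\tilde\beta_t\|\le C_3\log n$, take $\Lambda_t=\Lambda_\square$. This always applies in the non-periodic case. Proposition B.4, (8), (9) and the choice of $\alpha$ give
$$\mathbb E|\Lambda_tf_{W_t}|\le C+C\alpha\mu(\vartheta\log n)^{2r+1}\le C .$$

Otherwise, let $\Lambda_t$ be the average over the cloud. Each cloud point is at distance at least one from every other input. Proposition B.4 and (10) give
$$\mathbb E|\Lambda_tf_{W_t}|\le C+C\mu\big(n^{-1}+e^{-cC_3^2\log^2n/d}\big)\le C .$$

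Both parts of the dataset have mass at least $\alpha$. Jensen's inequality gives $\mathcal L_S(W_t)\ge\alpha\,\ell(|\Lambda_tf_{W_t}|)$, and then
$$\frac1T\sum_{t<T}\mathcal L_S(W_t)\ge\alpha\,\ell\Big(\frac1T\sum_{t<T}|\Lambda_tf_{W_t}|\Big).$$
By Markov's inequality, the argument of $\ell$ is at most $100C$ with probability at least $0.99$. The same reasoning applies to the single time $T$. Finally,
$$(\vartheta\log n)^{2r+1}\le C\gamma^{2+1/r}\log^{2r+7}(n/\gamma),$$
so $\alpha$ has the claimed size. $\square$

## C Proofs for the Upper Bound

The $T$ full-batch releases compose to a Gaussian mechanism with sensitivity-to-noise ratio $\sqrt T/\kappa$ [17]. A ratio of $\epsilon/\sqrt{2\log(1.25/\delta)}$ gives $(\epsilon,\delta)$-DP [18, Theorem A.1], so $\kappa$ is calibrated.

By (1), we can choose $G\ge1$ so that $\|\nabla f_W(x)\|\le G$ whenever $\|\mathbf c\|^2\le2pm$. With probability at least $1-\delta/4$, this event holds and $H\le C\sqrt{\log(m/\delta)/m}$. Clipping is then inactive. The step size satisfies
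$$\eta=\frac{\varsigma\epsilon}{G\sqrt{2\log(1.25/\delta)}}\le G^{-2}.$$
Let $W_t^\circ=W_0-\bar\eta\sum_{u\le t}Z_u$ be the pure-noise trajectory.

### Step 1: Cancel the smoothing at all times

The next lemma is a version for paths of the higher-order Gaussian kernels of [19]. Let $\mathbf 1_t\in\mathbb R^T$ be the indicator of the first $t$ coordinates, and let $\psi(z)=e^{-z}\sum_{l\le M}z^l/l!$. Note that $0\le1-\psi(z)\le\min\{1,z^{M+1}\}$ for $z\ge0$.

**Lemma C.1.** *Let $Y$ be standard Gaussian in $\mathbb R^T\otimes\mathbb R^{dp}$. There is a polynomial $\chi$ of degree at most $2M$, with $\mathbb E\chi(Y)^2\le C(d\log(eT))^M$, such that for all $t\le T$ and $v\in\mathbb R^{dp}$,*
$$\mathbb E\big[\chi(Y)e^{i\langle\mathbf 1_t\otimes v,Y\rangle}\big]=\psi(t\|v\|^2/2).$$

*Proof.* Let $Q_{us}=1/(2\max\{u,s\}-1)$ for $u,s\le T$. Exactly $2u-1$ pairs have maximum $u$. Hence
$$\mathbf 1_t^\top Q\mathbf 1_t=t,\qquad\|Q\|_F^2=\sum_{u\le T}\frac1{2u-1}\le\log(eT).$$
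Put $\mathbf Q=Q\otimes I_{dp}$ and $\mathcal D=-\frac12\nabla^\top\mathbf Q\nabla$. With $\varphi$ the density of $Y$, define
$$\chi=\varphi^{-1}\sum_{l\le M}\mathcal D^l\varphi/l!\,.$$
Integration by parts gives
$$\mathbb E\big[\chi(Y)e^{i\langle\Xi,Y\rangle}\big]=e^{-\|\Xi\|^2/2}\sum_{l\le M}(\Xi^\top\mathbf Q\Xi/2)^l/l!\,.$$
For $\Xi=\mathbf 1_t\otimes v$, both $\|\Xi\|^2$ and $\Xi^\top\mathbf Q\Xi$ equal $t\|v\|^2$. This proves the identity.

The $l$-th term of $\chi$ is a Hermite polynomial of order $2l$ with coefficient tensor $(-\frac12)^l\mathbf Q^{\otimes l}/l!$. Its second moment is at most $(2l)!$ times the squared norm of that tensor, hence at most $\|\mathbf Q\|_F^{2l}$. The terms are orthogonal, which gives the moment bound. $\square$

### Step 2: Construct a separator that survives the noise

When $S$ is $\gamma$-separable, let $\mathbf u=(\mathbf u_j)_j$ be a separator determined by the initialization. Define
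$$\mathbf u_j^*=\chi(Z_{1,j},\dots,Z_{T,j})\,\mathbf u_j .$$
We claim that, outside a further event of probability $\delta/2$,
$$y_i\langle\nabla f_{W_t^\circ}(x_i),\mathbf u^*\rangle\ge\gamma/2\ \text{ for all }i,t,\qquad\|\mathbf u^*\|^2\le Cd^ML^{3M}.\tag{12}$$

*Bias.* Fix $i,t$, and write $h=h(x_i)$ and $z_j=w_{0,j}\cdot h$. By Lemma C.1, the conditional mean of $\langle\nabla f_{W_t^\circ}(x_i),\mathbf u^*\rangle$ given the initialization is
$$\langle\nabla f_{W_0}(x_i),\mathbf u\rangle-\frac1{\sqrt m}\sum_j(\mathbf u_j\cdot h)\langle\mathbf c_j,E(z_j)\rangle,$$
where
$$E(z)=\int\Big(1-\psi\big(k^2\bar\eta^2t\|h\|^2/2\big)\Big)e^{ikz}a(k)\,\nu(dk).$$
The square of the second term is at most $\frac1m\sum_j\|\mathbf c_j\|^2\|E(z_j)\|^2$, which does not involve $\mathbf u$.

We have $\bar\eta^2t\le\varsigma^2$ and $4M+4>2r$. The upper density bounds, Plancherel's identity and Lemma A.2 give
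$$\mathbb E\big[\|\mathbf c_j\|^2\|E(z_j)\|^2\big]\le C\int\min\{1,\varsigma|k|\}^{4M+4}\|a\|^2d\nu\le C\varsigma^{2r}\le\gamma^2/32 .$$
The summands are i.i.d. and sub-exponential, since $\|E\|_\infty\le\|a\|_{L^1}$. Apply Bernstein's inequality, using $m\ge CL\gamma^{-4}$, and take a union bound. With probability at least $1-\delta/4$, the bias is at most $\gamma/4$ for all $i,t$.

*Fluctuation.* We use two standard moment inequalities, valid for $N\ge2$. Gaussian hypercontractivity [20] gives $\|\chi\|_{L^N}\le N^M\|\chi\|_{L^2}$. The Marcinkiewicz–Zygmund inequality gives $\|\sum_jX_j\|_{L^N}\le C\sqrt N(\sum_j\|X_j\|_{L^N}^2)^{1/2}$ for independent centered $X_j$.

Condition on the initialization. Since $\sum_j\|\mathbf u_j\|^2=1$, the deviation from the conditional mean has $L^N$ norm at most $CN^{M+1/2}\|\chi\|_{L^2}H$. By the triangle inequality, $\|\mathbf u^*\|^2$ has $L^N$ norm at most $(2N)^{2M}\|\chi\|_{L^2}^2$.

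Apply Markov's inequality with $N=CL$ and take a union bound, at a cost of $\delta/4$ in probability. The width condition makes every deviation at most $\gamma/4$. This proves (12).

### Step 3: Descend relative to the noise

We finish with the comparator argument of [21, 1], applied to $V_t=W_t-W_t^\circ$. This sequence satisfies $V_0=0$ and $V_{t+1}=V_t-\eta\nabla\mathcal L_S(W_t)$.

Given $W_t^\circ$, the output $f_{W_t^\circ}(x_i)$ is a centered Gaussian in $\mathbf c$ with variance at most one. So $|f_{W_t^\circ}(x_i)|\le C\sqrt L$ for all $i,t$, with probability at least $1-\delta/4$.

For a large constant $C_4$, put $V^*=C_4L\gamma^{-1}\mathbf u^*$. By (12),
$$\|V^*\|^2\le\mathcal R^2:=Cd^ML^{3M+2}\gamma^{-2},$$
and we may assume $\mathcal R^2\ge2$. The width condition gives $H\mathcal R^2\le1$.

Suppose $\|V_t-V^*\|^2\le2\mathcal R^2$. Expand $f_{W_t^\circ+V^*}(x_i)$ around both $W_t$ and $W_t^\circ$. This gives
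$$y_i\big(f_{W_t}(x_i)+\langle\nabla f_{W_t}(x_i),V^*-V_t\rangle\big)\ge-C\sqrt L+\tfrac12C_4L-\tfrac32H\mathcal R^2\ge\log n .$$
Convexity of $\ell$ then yields $\langle\nabla\mathcal L_S(W_t),V_t-V^*\rangle\ge\mathcal L_S(W_t)-1/n$. Also $\|\nabla\mathcal L_S\|^2\le G^2\mathcal L_S$, because $|\ell'|\le\min\{1,\ell\}$. Therefore
$$\|V_{t+1}-V^*\|^2\le\|V_t-V^*\|^2-\eta\mathcal L_S(W_t)+2\eta/n .$$
Since $T=n$ and $2\eta\le\mathcal R^2$, the supposition holds for all $t\le T$ by induction. Summing gives
$$\frac1T\sum_{t<T}\mathcal L_S(W_t)\le\frac{2\mathcal R^2}{\eta n}\le\frac{Cd^ML^{3M+5/2}}{\gamma^{2+1/r}n\epsilon}.$$
The failure probabilities total at most $\delta$. This proves Theorem 5.1. $\square$

**The linearized model.** Here the tangent features are constant, so Step 3 applies with $\mathbf u^*=\mathbf u$, $M=0$ and $H=0$. Take $\varsigma$ to be a small constant. The noise adds a Gaussian of variance at most $G^2\varsigma^2$ to each output, so the bound $C\sqrt L$ on the outputs still holds. The resulting risk is at most $CL^{5/2}/(\gamma^2n\epsilon)$.

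## D Proof for the Localized Regime

**Proof of Proposition 5.2.** Use the cube of Appendix B alone, with $d=K$, $n_0=n/2^K$ and the same $\vartheta$. Let $\mathbf v=\Lambda_\square\nabla f_{W_0}$. The estimates of $\rho$ in Steps 5 and 6 do not depend on the width. For large $C_1$ they give
$$2\gamma\le\rho\le C\gamma\log^2(1/\gamma).$$

For small $\gamma$, the following events hold together with probability at least $0.995$:

- $|\Lambda_\square f_{W_0}|\le C$ and $H\le C\sqrt{\log m/m}$;
- all tangent inner products on the cube are within $\gamma^2$ of their means. This fails with probability at most $C/(m\gamma^4)\le C/\log m$.

By (8), $\mathbf v$ then separates the data with margin at least $(\rho^2-\gamma^2)/\sqrt{\rho^2+\gamma^2}\ge\gamma$.

The width conditions give $HR_*^2\le C$ and $HR_*\le C\gamma$. Hence, for every $W\in\mathcal K$,
$$\|\nabla f_W(x_i)\|\ge c,\qquad|\langle\mathbf v,\nabla f_W(x_i)\rangle|\le C\rho^2 .$$
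It follows that $|\langle\mathbf v,\tilde g_{s,i}\rangle|\le C\rho^2C_{\rm clip}$.

Unrolling the projections gives $W_t-W_0=-\eta\sum_{s\le t}\pi_s\hat v_s$, with $0\le\pi_1\le\dots\le\pi_t\le1$. Since $\mu_u-\lambda\mu_{u-1}=B/\kappa$, where $\mu_0=0$, Cauchy–Schwarz and Lemma B.1 yield
$$\eta C_{\rm clip}T=\bar\eta\Big(\mu_T+(1-\lambda)\sum_{u<T}\mu_u\Big)\le\varsigma\mu\le6\varsigma n\epsilon .$$
The gradients thus contribute at most $C\rho^2\varsigma n\epsilon\le C$ to $\langle\mathbf v,W_t-W_0\rangle$.

By summation by parts, the noise contributes at most
$$2\max_{s\le T}\Big|\bar\eta\sum_{u\le s}\langle\mathbf v,Z_u-\lambda Z_{u-1}\rangle\Big| .$$
Given the initialization, each sum is a centered Gaussian with standard deviation at most $C\varsigma$. With probability at least $0.995$, the maximum is at most $C\varsigma\sqrt{\log2T}\le C$.

Taylor's theorem now gives, for all $t\le T$,
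$$\Lambda_\square f_{W_t}\le\Lambda_\square f_{W_0}+\langle\mathbf v,W_t-W_0\rangle+HR_*^2/2\le C .$$
By Jensen's inequality, $\mathcal L_S(W_t)\ge\ell(C)$. $\square$
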